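\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Which ensembles of refractory point processes obey exact rate equations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The output of a large ensemble of refractory units, such as nerve cells or photon
counters, is governed by a partial differential equation for the age, the time since
the last event. For the Poisson process with dead-time this equation collapses to one
delay differential equation. We determine when such a collapse is possible. We consider
bounded hazards that depend on the age and the present input, are piecewise smooth in
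the age, are bounded away from zero at large ages, and are either independent of the
input at age zero or monotone in the input. As rate equations we admit every finite
system of twice continuously differentiable nonlinearities, fixed delays and arbitrary
integrable filters whose variables stay bounded and forget the remote past. We prove
that such a system can be exact only if the input changes the hazard by a step function
of the age. A gradual recovery of the sensitivity to input thus excludes all these rate
equations, however many variables they have. For piecewise analytic hazards we give
necessary and sufficient conditions for exact equations with distributed delays, with
discrete delays, and without delays.
\end{abstract}
\maketitle

\section{Introduction}

A neuron that has just fired, or a detector that has just counted a photon, needs time
to regain its sensitivity. The standard description of this effect is a hazard
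$h(\tau,I)$, the rate of events at age $\tau$ under the input $I$. The state of a large
ensemble is then a density of ages \cite{Gerstner00,Gerstner02}. In applications one
would rather work with a few macroscopic variables, and since Wilson and Cowan
\cite{Wilson72} much effort has gone into deriving equations for them. Cascades of
filters and nonlinearities \cite{Ostojic11,Augustin17} and truncated eigenfunction
expansions \cite{Schaffer13,Pietras20} have been developed for various neuron models;
see \cite{Schwalger19} for a review. These are approximations.

Exact reductions exist as well. Deger, Helias, Cardanobile, Atay and Rotter
\cite{Deger10} showed that, for any time course of the input rate $\lambda$, the active
fraction $A$ of an ensemble of Poisson processes with dead-time $d$ (PPD) satisfies
\begin{equation}
\dot A(t)=\lambda(t-d)A(t-d)-\lambda(t)A(t),\qquad \nu(t)=\lambda(t)A(t),
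\label{eq:ppd}
\end{equation}
where $\nu$ is the output rate. They attributed this to the special form of the hazard.
It is not evident how special the hazard has to be. Recovery is gradual in neurons
\cite{Berry98} and in avalanche diodes \cite{Krause25}, and one might hope to account
for this by more variables, by suitable memory kernels, or by a nonlinear order
parameter like the one that solves populations of quadratic integrate-and-fire neurons
\cite{Ott08,Montbrio15}. We show that none of these succeeds. Under the assumptions
listed in Section~\ref{sec:dynamics}, exact rate equations require that the input act
on the hazard through a finite staircase in the age. The PPD is the staircase with one
step.

The closest earlier classification is due to Diekmann, Gyllenberg and Metz
\cite{Diekmann20}. They characterize structured population models in which finitely
many weighted integrals of the density obey linear ordinary differential equations with
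input-dependent coefficients. The realization theory of Fliess \cite{Fliess83} admits
nonlinear equations, but it also rests on a finite-dimensional state space. A single
delay makes the state space infinite-dimensional, so neither approach separates
\eqref{eq:ppd} from a general age-structured equation. We count something else: the
number of fixed functions needed to express, by rational formulas, the transfer
functions at all operating points.

Section~\ref{sec:dynamics} defines the ensembles and the rate models and states the
results. Section~\ref{sec:stair} constructs the equations for staircase hazards. It
combines the stage-structured models of Gurney, Nisbet and Lawton \cite{Gurney83} with
the linear chain trick \cite{MacDonald78}; the new part of our results is the converse.
In Section~\ref{sec:switch} we create a continuum of operating points by switching
between two inputs. In Section~\ref{sec:rank} we recover the survivor function from the
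response to two fast oscillations, and deduce an algebraic constraint on it.
Section~\ref{sec:gradual} shows that gradual recovery violates this constraint, and
Section~\ref{sec:baseline} completes the classification.

\section{Dynamics of an ensemble and its rate models\label{sec:dynamics}}

Let $\mathcal I$ be any set of input values, with a reference value $I_0$. An
\emph{input} is a piecewise constant function $I:\RR\to\mathcal I$ that equals $I_0$ up
to some time. Until that time the ensemble is in equilibrium. Its age density obeys
\begin{equation}
\partial_t a+\partial_\tau a=-h(\tau,I(t))\,a,\qquad
a(t,0)=\nu(t)=\int_0^\infty h(\tau,I(t))\,a(t,\tau)\,d\tau .
\label{eq:pde}
\end{equation}
Solving along characteristics and using $\int a\,d\tau=1$ gives
\begin{equation}
1=\int_0^\infty\nu(t-\tau)\exp\Big(-\int_0^\tau h(u,I(t-\tau+u))\,du\Big)\,d\tau .
\label{eq:norm}
\end{equation}
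We write $h_0=h(\cdot,I_0)$ for the baseline hazard and
$S_0(\tau)=\exp(-\int_0^\tau h_0)$ for its survivor function. We assume the following.
\begin{itemize}
\item[(H1)] There are positive constants with $0\le h\le h_{\max}$ everywhere and
$h\ge h_{\min}$ for $\tau\ge\tau_*$.
\item[(H2)] There are ages $0=d_0<d_1<\dots<d_L<d_{L+1}=\infty$ such that on each
\emph{stage} $[d_j,d_{j+1})$ every $h(\cdot,I)$ is smooth, with each derivative
bounded.
\item[(H3)] For each $I$, the difference $h(\cdot,I)-h_0$ vanishes at age zero or does
not change sign.
\end{itemize}
Condition (H3) holds if units cannot fire at age zero. It also holds if the hazard is
monotone in a scalar input.

Such an ensemble forgets its past, by Doeblin's argument \cite{Canizo19}. Consider the
units that have exactly one event in a time window of length $2\tau_*$, located in its
second half. At the end of the window they contribute at least
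$h_{\min}e^{-2h_{\max}\tau_*}$ to the density on $[0,\tau_*]$, whatever the initial
state. Hence two age densities under a common input approach each other in $L^1$ at a
uniform exponential rate.

A \emph{rate model} is a system of the form
\begin{equation}
x(t)=\int_0^\infty K(u)\,f\big(x(t-u),\mathbf I(t-u)\big)\,du,\qquad
\text{output } g\big(x(t),\mathbf I(t)\big).
\label{eq:model}
\end{equation}
Here $x\in\RR^n$, the kernel $K$ is any integrable matrix function, and
$\mathbf I(t)=(I(t-D_1),\dots,I(t-D_q))$ with distinct delays $D_l\ge0$. For each
$\mathbf I$, the functions $f$ and $g$ are $C^2$ on a common open subset of $\RR^n$.
Until the input first leaves $I_0$, the model rests at a given constant solution $x_0$.
Its forward solution is then unique. We call the model \emph{exact} if
\begin{itemize}
\item[(i)] for all inputs, the solution exists for all times and stays in one compact
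subset $\mathcal X$ of the domain;
\item[(ii)] whenever two inputs agree on $[t-T,t]$, their solutions differ at time $t$
by at most $\varepsilon(T)$, where $\varepsilon(T)\to0$ as $T\to\infty$;
\item[(iii)] for all inputs, the output equals $\nu(t)$ for almost every $t$.
\end{itemize}
The variables need not be functions of the age density. We do not require the equations
to be stable, so they may have additional unphysical solutions, as \eqref{eq:ppd} does.

The class \eqref{eq:model} contains cascades and feedback circuits of integrable filters
and static nonlinearities. It also contains differential equations. A bounded solution
of $\dot x=F$ is the convolution of $x+F$ with $e^{-u}$, and a delayed copy of a variable
is obtained by shifting its kernel. We speak of a \emph{DDE model} if $\dot x(t)$ and
the output are functions of $x$ and $I$ at finitely many fixed delays, and of an
\emph{ODE model} if they are functions of $x(t)$ and $I(t)$ only.

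\begin{theorem}\label{th:stair}
Assume (H1)--(H3). If the ensemble has an exact rate model, then there are functions
$\lambda_0,\dots,\lambda_L$ of the input such that
\begin{equation}
h(\tau,I)=h_0(\tau)+\lambda_j(I)\qquad\text{for } d_j\le\tau<d_{j+1}.
\label{eq:stair}
\end{equation}
\end{theorem}

An \emph{exponential polynomial} is a finite sum of terms $c\,\tau^ke^{\alpha\tau}$ with
complex $c,\alpha$ and integer $k\ge0$.

\begin{theorem}\label{th:class}
Assume (H1)--(H3). Suppose that $h$ does depend on the input, and that $h_0$ is real
analytic on each stage, including its left end point. Then the ensemble has
\begin{itemize}
\item[(a)] an exact rate model if and only if \eqref{eq:stair} holds and $S_0$ is an
exponential polynomial on every stage with $\lambda_j\not\equiv0$;
\item[(b)] an exact DDE model if and only if \eqref{eq:stair} holds and $S_0$ is an
exponential polynomial on every stage;
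\item[(c)] an exact ODE model if and only if $h(\tau,I)=h_0(\tau)+\lambda(I)$ for one
function $\lambda$ and $S_0$ is an exponential polynomial on $[0,\infty)$.
\end{itemize}
Part (c) holds without the assumption of analyticity.
\end{theorem}

The following special cases are immediate.

\begin{corollary}
Assume (H1), (H2), and that $h$ depends on the input.
\begin{itemize}
\item[1.] A product hazard $h=\Phi(I)\varrho(\tau)$ with $\Phi,\varrho\ge0$ has an exact
rate model if and only if the recovery function $\varrho$ is a step function. In that
case it has an exact DDE model.
\item[2.] If $h(0,I)=0$ for all $I$, there is no exact ODE model. If in addition $h$ is
continuous in $\tau$, there is no exact rate model.
\end{itemize}
\end{corollary}

\section{Equations for staircase hazards\label{sec:stair}}

We first prove that the conditions of Theorem~\ref{th:class} are sufficient. Under
\eqref{eq:stair} the quotient $\tilde a=a/S_0$ solves
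$\partial_t\tilde a+\partial_\tau\tilde a=-\lambda_j(I)\tilde a$ on stage $j$. Its value
at age $d_j$ is
\begin{equation}
w_j(t)=\nu(t-d_j)\,e^{-E_j(t)},\qquad
E_j(t)=\sum_{k<j}\int_{d_k}^{d_{k+1}}\lambda_k\big(I(t-d_j+u)\big)\,du .
\label{eq:flux}
\end{equation}
Define the moments $X_{j,k}=\int_{d_j}^{d_{j+1}}S_0^{(k)}\tilde a\,d\tau$, so that
$X_{j,0}$ is the occupation of stage $j$. From $S_0'=-h_0S_0$ and integration by parts
we obtain
\begin{align}
\nu&=\sum_j\big(\lambda_j(I)X_{j,0}-X_{j,1}\big),\label{eq:out}\\
\dot X_{j,k}&=X_{j,k+1}-\lambda_j(I)X_{j,k}
+S_0^{(k)}(d_j+)\,w_j-S_0^{(k)}(d_{j+1}-)\,w_{j+1},\label{eq:chain}
\end{align}
where the last term is absent for $j=L$.

If $S_0$ is an exponential polynomial on stage $j$, some derivative of $S_0$ is a linear
combination of the lower ones, and the chain \eqref{eq:chain} closes after finitely many
steps. If $\lambda_j\equiv0$, only $X_{j,1}$ enters \eqref{eq:out}, and for any baseline
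it is given by the integrable filter
\[
X_{j,1}(t)=\int_0^{d_{j+1}-d_j}S_0'(d_j+u)\,w_j(t-u)\,du .
\]
Take as variables these finitely many moments, their copies delayed by $d_1,\dots,d_L$,
and the $E_j$. By \eqref{eq:flux} and \eqref{eq:out}, each $w_j$ is a smooth function of
these variables for each value of $I(t-d_j)$. We thus have a model \eqref{eq:model} with
output $\nu$. The $E_j$ are bounded and have finite memory. The moments are integrals of
$a$ against the bounded functions $S_0^{(k)}/S_0$, so they are bounded and forget the
past along with $a$. The model is therefore exact, which proves sufficiency in (a).

In case (b) we use \eqref{eq:chain} on all stages. Since $\dot E_j$ is a function of
finitely many delayed inputs, this is a DDE model. For the PPD it gives \eqref{eq:ppd}
with $A=X_{1,0}$. In case (c) we use the single stage $[0,\infty)$. Then $w_0=\nu$, and
no delay occurs.

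\section{Transmission of switched input\label{sec:switch}}

From now on we assume that an exact rate model exists. Fix $I_1\in\mathcal I$ such that
$r=h(\cdot,I_1)-h_0$ is not identically zero, and put
\[
R_p(\tau)=\int_0^\tau r(u)e^{pu}\,du,\qquad R=R_0,\qquad
h_\theta=h_0+\theta r,\qquad S_\theta=S_0e^{-\theta R}.
\]
By (H1), $|S_\theta(\tau)|\le Ce^{-h_{\min}\tau}$ for all complex $\theta$ with
$0\le\re\theta\le1$. A hat will denote the Laplace transform.

Rapid switching between $I_0$ and $I_1$ with duty cycle $\theta$ produces the hazard
$h_\theta$. This is the device of relaxed controls \cite{Warga72}. Let
$\bar f(x,\boldsymbol\theta)$ be the function that is affine in each of
$\theta_1,\dots,\theta_q$ and equals $f(x,I_{\theta_1},\dots,I_{\theta_q})$ on
$\{0,1\}^q$. Define $\bar g$ likewise. The \emph{averaged model} is \eqref{eq:model}
with $\bar f$, $\bar g$ and $\boldsymbol\theta(t)=(\theta(t-D_l))_l$.

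\begin{lemma}\label{le:avg}
For every continuous $\theta:\RR\to[0,1]$ the averaged model has a solution
$x[\theta]:\RR\to\mathcal X$ whose output $\nu$ satisfies
\begin{equation}
1=\int_0^\infty\nu(t-\tau)\,S_0(\tau)
\exp\Big(-\int_0^\tau r(u)\,\theta(t-\tau+u)\,du\Big)\,d\tau .
\label{eq:normavg}
\end{equation}
The map $\theta\mapsto x[\theta]$ is causal and commutes with time shifts.
\end{lemma}

\begin{proof}
First let $\theta$ be piecewise continuous and zero up to some time. For $N=2,4,8,\dots$
and independent uniform random numbers $U_{N,k}\in(0,1)$, set $b^N=1$ on $[k/N,(k+1)/N)$
if $U_{N,k}<\theta(k/N)$, and $b^N=0$ otherwise. For large $N$ the times $t-D_l$ lie in
different cells. For $B\subset\{1,\dots,q\}$, the integral of
$\prod_{l\in B}b^N(t-D_l)$ over a bounded interval therefore has a mean that tends to
the integral of $\prod_{l\in B}\theta(t-D_l)$. Its variance is $O(1/N)$. So almost
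surely all these products converge weak-$*$ in $L^\infty$.

Let $x^N$ be the solution for the input $I_{b^N(t)}$. These solutions lie in
$\mathcal X$, and they are equicontinuous because $K$ is integrable. Along a subsequence
they converge locally uniformly to some $x$. Then $\bar f(x^N,\mathbf b^N)$ and
$\bar g(x^N,\mathbf b^N)$ converge weak-$*$ to $\bar f(x,\boldsymbol\theta)$ and
$\bar g(x,\boldsymbol\theta)$. Hence $x$ is the unique solution of the averaged model
that starts from rest. The exponential factor in \eqref{eq:norm} converges in
$L^1(d\tau)$ by dominated convergence, which gives \eqref{eq:normavg}.

Using the same random numbers for two functions $\theta$ shows that these averaged
solutions satisfy (ii), with $\varepsilon(T-1)$ in place of $\varepsilon(T)$. For
general $\theta$, the solutions for $\theta\,\mathbf 1_{[-T,\infty)}$ therefore converge
locally uniformly as $T\to\infty$. Their limit $x[\theta]$ is causal and commutes with
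shifts. It satisfies the averaged model and \eqref{eq:normavg} by dominated convergence.
\end{proof}

Each constant $\theta\in(0,1)$ thus gives an equilibrium $x_\theta$ with output
$\nu_\theta=1/\hat S_\theta(0)$. We expand around it. Choose $\sigma>0$ so large that
\[
\sup_{\mathcal X\times[0,1]^q}\|\bar f_x\|\int_0^\infty e^{-\sigma u}\|K(u)\|\,du<\tfrac12 .
\]
Let $\mathcal B$ be the Banach space of continuous functions $\phi$ on $(-\infty,0]$
with $e^{-\sigma t}\phi(t)\to0$ at $-\infty$, normed by $\sup e^{-\sigma t}|\phi(t)|$.
For the duty cycle $\theta+\phi$ with small $\phi\in\mathcal B$, the equation for
$x-x_\theta$ is a contraction on a small ball of $\mathcal B^n$. By the implicit
function theorem its solution is a $C^2$ function of $\phi$. If $\phi$ vanishes up to
some time, so does this solution, and by forward uniqueness it equals
$x[\theta+\phi]-x_\theta$. Such $\phi$ are dense in $\mathcal B$. Consequently the output
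satisfies \eqref{eq:normavg} at $t=0$ for all small $\phi\in\mathcal B$.

We extend the derivatives at $\phi=0$ to complex directions by linearity. Let
$p,s_1,s_2$ have real parts greater than $\sigma$, and let $s=s_1+s_2$. The first
derivative of the output in the direction $e^{pt}$ is $\nu_\theta\chi(p)e^{pt}$. The
second derivative in the directions $e^{s_1t},e^{s_2t}$ is
$\nu_\theta\chi_2(s_1,s_2)e^{st}$. With $\mathbf e(p)=(e^{-pD_l})_l$, differentiation of
the model gives
\begin{equation}
\begin{gathered}
M(p)=\big(1-\hat K(p)\bar f_x\big)^{-1}\hat K(p),\qquad
z(p)=\big(M(p)\bar f_{\boldsymbol\theta}\,\mathbf e(p),\ \mathbf e(p)\big),\\
\nu_\theta\chi(p)=\bar g'z(p),\qquad
\nu_\theta\chi_2=\bar g''[z(s_1),z(s_2)]+\bar g_x\,M(s)\,\bar f''[z(s_1),z(s_2)].
\end{gathered}
\label{eq:tfmodel}
\end{equation}
Here primes denote derivatives in $(x,\boldsymbol\theta)$ at the equilibrium. On the
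other hand, write $\av{\psi}=\int_0^\infty\psi S_\theta\,d\tau$. Differentiation of
\eqref{eq:normavg} gives
\begin{align}
\hat S_\theta(p)\,\chi(p)&=\av{e^{-p\tau}R_p},\label{eq:chi1}\\
\hat S_\theta(s)\,\chi_2(s_1,s_2)&=\chi(s_1)\av{e^{-s\tau}R_{s_2}}
+\chi(s_2)\av{e^{-s\tau}R_{s_1}}-\av{e^{-s\tau}R_{s_1}R_{s_2}}.\label{eq:chi2}
\end{align}
Since $h_\theta S_\theta$ is a probability density,
$p\hat S_\theta(p)=1-\widehat{h_\theta S_\theta}(p)$ has no zero with $\re p>0$.

\section{A constraint on the survivor function\label{sec:rank}}

In \eqref{eq:tfmodel} the operating point changes finitely many numbers, while the
kernels stay fixed. The following notion records this fact. Let $\mathbb F$ be a field
containing $\CC$. We say that a family $(F_\theta)$ in $\mathbb F$ has \emph{rank at
most $N$} if there is a complex subspace $\PP\subset\mathbb F$ of dimension at most $N$
such that every $F_\theta$ is a quotient of two elements of $\PP$. Unless stated
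otherwise, $\mathbb F$ is the field of meromorphic functions of $s$ on $\re s>2\sigma$.

Sums, products and quotients of two families of ranks at most $N$ and $N'$ have rank at
most $NN'$. Multiplication by numbers that depend on $\theta$ does not increase the
rank. The next lemma eliminates the unknown space $\PP$.

\begin{lemma}\label{le:rank}
Let $2^m>(m+1)^N$. If $(F_\theta)$ has rank at most $N$, then for all
$\theta_1,\dots,\theta_m$ the $2^m$ products
\begin{equation}
F_B=\prod_{k\in B}F_{\theta_k},\qquad B\subset\{1,\dots,m\},
\label{eq:products}
\end{equation}
are linearly dependent over $\CC$. Conversely, a family with this property for some $m$
has finite rank. A family of holomorphic functions that is a pointwise limit of
holomorphic families of bounded rank has finite rank.
\end{lemma}

\begin{proof}
Write $F_{\theta_k}=P_k/Q_k$ with $P_k,Q_k\in\PP$. Each $F_B\,Q_1\cdots Q_m$ is a
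polynomial of degree $m$ in a basis of $\PP$. These polynomials span a space of
dimension at most $(m+1)^N$, which proves the dependence.

For the converse take a longest tuple, possibly empty, whose products are independent,
and let $\PP$ be their span. Appending any $\theta$ gives a nontrivial relation
$QF_\theta=P$ with $P,Q\in\PP$. Independence forces $Q\ne0$.

Finally, $2^m$ functions are dependent exactly when the determinant of their values at
any $2^m$ points vanishes. This condition passes to pointwise limits.
\end{proof}

We now probe the ensemble at $s_{1,2}=s/2\pm i\omega$ with $\omega\to\infty$. Heuristically,
two fast oscillations leave a slow displacement of the units at age zero, and its
relaxation reveals the survivor function. Rapidly oscillating inputs are used in a
similar way to generate new directions in ordinary differential equations
\cite{Kurzweil87}.

\begin{lemma}\label{le:surv}
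There is an open interval $\Theta\subset(0,1)$ such that the family
$(\hat S_\theta)_{\theta\in\Theta}$ has finite rank.
\end{lemma}

\begin{proof}
Put $Y_\omega=s_1s_2\chi_2(s_1,s_2)$, a function of $s$ indexed by $\theta$. By
\eqref{eq:tfmodel} and Cramer's rule, it is a quotient of polynomials of bounded degree
in $s$ and the entries of $\hat K(s)$, $\hat K(s_{1,2})$ and $\mathbf e(s_{1,2})$. Only
the coefficients depend on $\theta$. So the rank of $Y_\omega$ is bounded independently
of $\omega$.

\emph{Expansion.} Extend $r$ by zero to negative ages. Let $J_j$ and $J_j'$ be the jumps
of $r$ and $r'$ at $d_j$, so that $J_0=r(0)$. Put
\[
T(u)=\int_u^\infty e^{-s\tau}S_\theta(\tau)\,d\tau,\qquad T_j=T(d_j),\qquad
T_0=\hat S_\theta(s).
\]
Fix $s$ and $\theta$, and let $p\to\infty$ on the line $\re p=\re s/2$. Integration by
parts gives
\begin{equation}
pe^{-p\tau}R_p(\tau)=r(\tau)-\sum_{d_j\le\tau}J_je^{-p(\tau-d_j)}
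-\int_0^\tau r'(u)e^{-p(\tau-u)}du .
\label{eq:parts}
\end{equation}
The last term is $O(1/p)$ uniformly in $\tau$. Multiply the versions of \eqref{eq:parts}
for $s_1$ and $s_2$, and integrate against $S_\theta$. The mixed terms tend to zero by
the Riemann--Lebesgue lemma, so
\begin{equation}
s_1s_2\av{e^{-s\tau}R_{s_1}R_{s_2}}
=\av{r^2}+\sum_{j,k}J_jJ_k\,e^{s_1d_j+s_2d_k}\,T_{\max(j,k)}+o(1).
\label{eq:e1}
\end{equation}
Next, $\av{e^{-s\tau}R_p}=\int_0^\infty e^{pu}r(u)T(u)\,du$. Repeated integration by
parts on each stage yields
\begin{equation}
p\av{e^{-s\tau}R_p}=\sum_je^{pd_j}
\Big(-J_jT_j+\frac{J_j'T_j-J_je^{-sd_j}S_\theta(d_j)}{p}\Big)+O(p^{-2}).
\label{eq:e2}
\end{equation}
Similarly,
$\int_u^\infty e^{-p(\tau-u)}S_\theta\,d\tau=S_\theta(u)/p+O(p^{-2}e^{-h_{\min}u})$.
With \eqref{eq:parts} this shows that
$p\av{e^{-p\tau}R_p}=\av r+\mathrm{const}/p+O(p^{-2})$. Also
$p\hat S_\theta(p)=1-p^{-1}\sum_jc_je^{-pd_j}+O(p^{-2})$, where the $c_j$ are the jumps
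of $h_\theta S_\theta$. By \eqref{eq:chi1} there are numbers $\beta_j$, depending only
on $\theta$, with
\begin{equation}
p\chi(p)=p\av r+\sum_j\beta_je^{-pd_j}+O(p^{-1}).
\label{eq:e3}
\end{equation}
Insert \eqref{eq:e1}--\eqref{eq:e3} into \eqref{eq:chi2} and use $s_1/s_2\to-1$. The
result is
\begin{equation}
Y_\omega=\sum_\Delta(\omega A_\Delta+B_\Delta)\,e^{i\omega\Delta}+o(1),
\label{eq:Y}
\end{equation}
where $\Delta$ runs through the finite set $\{\pm d_j\pm d_k\}$. The coefficients that
we need are
\begin{align}
A_0&=0,\qquad A_{d_j}=i\av r\,J_j\,e^{sd_j/2}\,\frac{T_j}{T_0}\quad(j\ge1),
\label{eq:A}\\
B_0&=-\frac{\kappa}{T_0}-\sum_{j\ge1}J_j^2e^{sd_j}\frac{T_j}{T_0}
-J_0\av r\,s-\big(2J_0'\av r+2\beta_0J_0+J_0^2\big),
\label{eq:B}
\end{align}
with $\kappa=\av{r^2}-2J_0\av r$.

\emph{Extraction of the coefficients.} Choose $\ell>0$ such that the numbers
$\zeta_\Delta=e^{i\ell\Delta}$ are distinct. For a polynomial
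$\Pi(\zeta)=\sum_k\pi_k\zeta^k$, Eq.~\eqref{eq:Y} gives
\begin{equation}
\sum_k\pi_kY_{\omega+k\ell}=\sum_\Delta
\big[(\omega A_\Delta+B_\Delta)\Pi(\zeta_\Delta)
+\ell A_\Delta\zeta_\Delta\Pi'(\zeta_\Delta)\big]e^{i\omega\Delta}+o(1).
\label{eq:extract}
\end{equation}
By Hermite interpolation we can make all the numbers $\Pi(\zeta_\Delta)$ and
$\Pi'(\zeta_\Delta)$ vanish except one. If we keep $\Pi(1)=1$, the left side converges
to $B_0$, because $A_0=0$. If we keep $\ell\zeta_{d_j}\Pi'(\zeta_{d_j})=1$, the left
side times $e^{-i\omega d_j}$ converges to $A_{d_j}$. The left sides have bounded rank.
By Lemma~\ref{le:rank}, $B_0$ and the $A_{d_j}$ have finite rank.

Let $\Theta$ be an interval on which $\av r\ne0$ and $\kappa\ne0$. There \eqref{eq:A}
shows that each $J_jT_j/T_0$ has finite rank. Then \eqref{eq:B} shows that $1/T_0$, and
hence $\hat S_\theta$, has finite rank.

\emph{Existence of $\Theta$.} Both $\av r$ and $\kappa$ are holomorphic in the strip
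$0<\re\theta<1$. It suffices to show that neither vanishes identically. Throughout the
strip $\av{h_\theta}=1$. If $\av r\equiv0$, then at $\theta=\frac12+iy$ this reads
\[
\int_0^\infty h_{1/2}S_{1/2}\,e^{-iyR}\,d\tau=1\qquad(y\in\RR).
\]
So $R=0$ almost everywhere on $\{h_{1/2}>0\}$. This set contains $\{r\ne0\}$, because
$h_{1/2}\ge|r|/2$. That contradicts $R'=r\not\equiv0$.

If $J_0=0$, then $\kappa>0$ for real $\theta$. Otherwise $R$ is monotone by (H3), and
strictly so near $\tau=0$, where $r(r-2J_0)<0$. The image of the measure
$r(r-2J_0)S_{1/2}\,d\tau$ under $R$ is therefore nonzero near the origin. Its Fourier
transform is $\kappa$ at $\theta=\frac12+iy$, so $\kappa\not\equiv0$.
\end{proof}

\section{Gradual recovery\label{sec:gradual}}

We can now prove Theorem~\ref{th:stair}. By Lemmas~\ref{le:rank} and~\ref{le:surv} there
is an $m$ such that the products \eqref{eq:products} of
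$\hat S_{\theta_1},\dots,\hat S_{\theta_m}$ are dependent for all $\theta_k\in\Theta$.
The determinants that express this are holomorphic in the $\theta_k$. Hence the
dependence holds for all complex $\theta_k$ in the strip $0<\re\theta<1$. By injectivity
of the Laplace transform, the $2^m$ convolution products of the functions $S_{\theta_k}$
are dependent as well. The empty product is the point mass $\delta_0$.

Suppose that $r$ is not constant on some stage. Then its range contains an interval. By
Sard's theorem, uncountably many $v\ne0$ in this range are regular values of $r$ and
differ from all one-sided limits of $r$ at the ages $d_j$. For such a $v$, the set
$\{\tau:r(\tau)=v\}$ is locally finite and has a least element $\tau(v)>0$. Different
values $v$ give different ages $\tau(v)$. We can therefore choose $v_1,\dots,v_m$ so that
the ages $\tau(v_k)$ are linearly independent over the rationals.

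Take $\theta_k=\frac12+i\omega/v_k$ and define, for $\tau\ge0$,
\[
u_{k,\omega}(\tau)=\omega^{1/2}e^{i\omega\tau}S_{\theta_k}(\tau)
=\omega^{1/2}S_{1/2}(\tau)\,e^{i\omega(\tau-R(\tau)/v_k)} .
\]
Multiplication by $e^{i\omega\tau}$ respects convolution. So for each $\omega$ there is
a relation
\begin{equation}
\sum_Bc_B(\omega)\mathop{\ast}_{k\in B}u_{k,\omega}=0,\qquad\max_B|c_B(\omega)|=1 .
\label{eq:relation}
\end{equation}
The phase of $u_{k,\omega}$ is stationary exactly where $r=v_k$. These points are
nondegenerate and lie inside the stages. For a test function $\varphi$, the method of
stationary phase \cite[Theorem~7.7.5]{Hormander} gives
\[
\int u_{k,\omega}\,\varphi\,d\tau=\sum_{\tau:\,r(\tau)=v_k}
\Big|\frac{2\pi v_k}{r'(\tau)}\Big|^{1/2}S_{1/2}(\tau)\,
e^{i\alpha_{k,\tau}(\omega)}\varphi(\tau)+O(\omega^{-1/2}).
\]
The real phases $\alpha_{k,\tau}$ do not depend on $\varphi$, and the error includes the
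contributions of the end points of the stages.

Choose a sequence $\omega\to\infty$ along which the $c_B$ and the countably many phase
factors converge. Then $u_{k,\omega}$ converges as a distribution to a locally finite sum
$\mu_k$ of point masses. The lowest of them is nonzero and lies at $\tau(v_k)$.
Convolution is jointly sequentially continuous on distributions supported in
$[0,\infty)$. So \eqref{eq:relation} becomes a nontrivial linear relation among the
measures $\ast_{k\in B}\mu_k$.

The lowest point mass of $\ast_{k\in B}\mu_k$ lies at $\sum_{k\in B}\tau(v_k)$, and these
sums are all different. Among the sets $B$ with a nonzero coefficient, take the one with
the smallest sum. No other term has mass at that point, so the relation cannot hold.

Thus $r$ is constant on each stage. Since $I_1$ was arbitrary, Theorem~\ref{th:stair} is
proved.

\section{The baseline hazard\label{sec:baseline}}

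It remains to prove that the further conditions of Theorem~\ref{th:class} are necessary.
We use the field $\LL=\CC((1/s))$ of formal Laurent series in $1/s$.

\begin{lemma}\label{le:shift}
Let $G(s)=\sum_{k\ge0}\gamma_ks^{-k-1}\in\LL$. If the translates $G(s+\vartheta)$, with
$\vartheta$ in an infinite subset of $\CC$, have finite rank in $\LL$, then $G$ is a
rational function.
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_N$ be a basis of a space $\PP$ for this family. After multiplying by a
power of $1/s$, we may take them to be power series in $1/s$. For infinitely many
$\vartheta$, the $2N$ series $P_i$ and $P_i\,G(s+\vartheta)$ are dependent. Their
coefficients are polynomials in $\vartheta$. So all $2N\times2N$ minors of their
coefficient matrix vanish identically, and the series are dependent over
$\CC[\vartheta]$. The $P_i$ alone are independent. Hence
\[
Z=G(s+\vartheta)=\sum_kG^{(k)}(s)\,\vartheta^k/k!\ \in\LL[[\vartheta]]
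\]
is a rational function of $\vartheta$ over $\LL$.

Write $Z=P/Q$, where $P$ and $Q$ are coprime polynomials in $y=s+\vartheta$ over $\LL$
and $Q$ is monic. The derivation $\mathcal D=\partial_s-\partial_\vartheta$ annihilates
$Z$ and $y$, so $Q\,\mathcal DP=P\,\mathcal DQ$. Thus $Q$ divides $\mathcal DQ$, which
has lower degree. It follows that $\mathcal DQ=0$ and $\mathcal DP=0$. The coefficients
of $P$ and $Q$ are therefore complex numbers. Setting $\vartheta=0$ gives
$Q(s)G(s)=P(s)$.
\end{proof}

Let $r_j=\lambda_j(I_1)$ be the value of $r$ on stage $j$. Repeated integration by parts
gives the asymptotic expansion, as $s\to+\infty$,
\begin{equation}
e^{sd_j+\theta R(d_j)}\,T_j\sim G_j(s+\theta r_j),\qquad
G_j(s)=\sum_{k\ge0}S_0^{(k)}(d_j+)\,s^{-k-1}.
\label{eq:watson}
\end{equation}
If $G_j$ is rational, the Taylor series of $S_0$ at $d_j+$ is that of an exponential
polynomial. By analyticity, $S_0$ then equals this exponential polynomial on the whole
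stage.

\emph{Distributed delays.} We show by induction on $j$ that $(T_j)_{\theta\in\Theta}$
has finite rank, and that $S_0$ is an exponential polynomial on stage $j$ if $r_j\ne0$.
Lemma~\ref{le:surv} gives the finite rank of $T_0$. Suppose that $T_j$ has finite rank,
and put $T_{L+1}=0$.

If $r_j=0$, then $T_j-T_{j+1}$ is a fixed function of $s$ times $e^{-\theta R(d_j)}$. If
$r_j\ne0$, we use that linear relations among the products \eqref{eq:products} pass to
asymptotic expansions. By \eqref{eq:watson} and Lemma~\ref{le:rank}, the translates of
$G_j$ have finite rank in $\LL$. By Lemma~\ref{le:shift}, $G_j$ is rational, so $S_0$ is
an exponential polynomial on stage $j$. For $j<L$, the difference $T_j-T_{j+1}$ is then
a rational function of $s$, $e^{-sd_j}$ and $e^{-sd_{j+1}}$ whose degree is bounded
independently of $\theta$. In both cases $T_{j+1}$ has finite rank.

For each stage with $\lambda_j\not\equiv0$ we may choose $I_1$ with $r_j\ne0$. This
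proves Theorem~\ref{th:class}(a).

\emph{Discrete delays.} Call a finite sum of terms $c\,s^ke^{\alpha s}$ with real
$\alpha$ a quasi-polynomial, and fix $\theta\in\Theta$. In a DDE model the nonzero
entries of $\hat K(p)$ have the form $e^{-pD}/(1+p)$. The left side of
\eqref{eq:extract} is therefore a quotient $P_\omega/Q_\omega$ of elements of one
finite-dimensional space of quasi-polynomials, which does not depend on $\omega$.
Normalize the pair $(P_\omega,Q_\omega)$ and pass to a convergent subsequence. The limit
is a nonzero pair with $QB_0=P$, so $Q\ne0$. The same argument applies to the $A_{d_j}$.
By \eqref{eq:A} and \eqref{eq:B}, $T_0$ is a quotient of quasi-polynomials.

Suppose that $T_j$ is such a quotient. As $s\to+\infty$, the left side of
\eqref{eq:watson} then equals $e^{\alpha s}W(s)(1+O(e^{-cs}))$ with a rational function
$W$ and some $c>0$. Since $S_0(d_j)>0$, we must have $\alpha=0$, and $G_j$ is rational.
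So $S_0$ is an exponential polynomial on stage $j$, and $T_{j+1}$ is again a quotient of
quasi-polynomials. Induction proves Theorem~\ref{th:class}(b).

\emph{No delays.} In an ODE model $Y_\omega$ is a rational function of $\omega$, and it
is $O(\omega)$ by \eqref{eq:Y}. So it equals an affine function of $\omega$ up to
$o(1)$. The polynomial that extracts $A_{d_j}$ in \eqref{eq:extract} has
$\Pi(1)=\Pi'(1)=0$, and hence annihilates affine functions. Therefore $A_{d_j}=0$, and
\eqref{eq:A} gives $J_j=0$ for all $j\ge1$. By Theorem~\ref{th:stair}, $r$ is a nonzero
constant. Equation \eqref{eq:chi1} now reads
\[
\chi(p)=\frac rp\Big(\frac{\hat S_\theta(0)}{\hat S_\theta(p)}-1\Big).
\]
By \eqref{eq:tfmodel}, $\chi$ is rational, and so $\hat S_\theta$ is rational. Hence
$S_0=S_\theta e^{\theta r\tau}$ is an exponential polynomial on $[0,\infty)$. This
argument did not use analyticity. It proves Theorem~\ref{th:class}(c).

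\section{Discussion}

Under (H1)--(H3), an ensemble obeys exact rate equations only if its sensitivity to the
input is constant on each of finitely many stages. For piecewise analytic baselines, the
elementary equations of Section~\ref{sec:stair} apply whenever any exact model exists.
Nonlinear order parameters and specially designed kernels add no further solvable cases.
In this sense the two-state description of the PPD in \cite{Deger10} is the prototype of
all exact reductions in this class.

The obstruction appears already for inputs that switch between two values, and these may
be arbitrarily close. It applies to the product hazards with smooth recovery that are
used for retinal neurons \cite{Berry98} and photon counters \cite{Krause25}, for any
range of input rates between two positive bounds. It does not conflict with the
approximation of systems with fading memory by finite models \cite{Boyd85}. It shows that
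such approximations never become exact at finite size.

The result also separates two ways of making a renewal process non-stationary, both
discussed in \cite{Deger10}. A gamma process of integer shape at least two can be driven
by inserting a time-dependent rate parameter into its hazard, as in \cite{Muller07}. That
hazard is continuous and vanishes at age zero, so by the Corollary no exact rate model
exists. The same stationary process can instead be written as a Poisson process with
random dead-time and driven through its input rate. Then the closed equation of
\cite{Deger10} holds. The two statements are compatible, because in the second
construction the hazard depends on the input since the last event and not only on its
present value.

Such history-dependent hazards, which include integrate-and-fire neurons with escape
noise, lie outside our theorems. So do unbounded hazards, and models with state-dependent
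delays or with variables that are unbounded or never forget. The finite rank of the
transfer functions, however, is a property of the rate model alone. It can therefore
serve as a test for exact reductions of other ensembles.

\begin{thebibliography}{99}
\bibitem{Gerstner00} W. Gerstner, Neural Comput. \textbf{12}, 43 (2000).
\bibitem{Gerstner02} W. Gerstner and W. Kistler, \emph{Spiking Neuron Models}
(Cambridge University Press, 2002).
\bibitem{Wilson72} H. R. Wilson and J. D. Cowan, Biophys. J. \textbf{12}, 1 (1972).
\bibitem{Ostojic11} S. Ostojic and N. Brunel, PLoS Comput. Biol. \textbf{7}, e1001056
(2011).
\bibitem{Augustin17} M. Augustin, J. Ladenbauer, F. Baumann, and K. Obermayer, PLoS
Comput. Biol. \textbf{13}, e1005545 (2017), arXiv:1611.07999.
\bibitem{Schaffer13} E. S. Schaffer, S. Ostojic, and L. F. Abbott, PLoS Comput. Biol.
\textbf{9}, e1003301 (2013).
\bibitem{Pietras20} B. Pietras, N. Gallice, and T. Schwalger, Phys. Rev. E \textbf{102},
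022407 (2020), arXiv:2003.06038.
\bibitem{Schwalger19} T. Schwalger and A. V. Chizhov, Curr. Opin. Neurobiol.
\textbf{58}, 155 (2019), arXiv:1909.10007.
\bibitem{Deger10} M. Deger, M. Helias, S. Cardanobile, F. M. Atay, and S. Rotter, Phys.
Rev. E \textbf{82}, 021129 (2010), arXiv:1002.3798.
\bibitem{Berry98} M. J. Berry and M. Meister, J. Neurosci. \textbf{18}, 2200 (1998).
\bibitem{Krause25} J. Krause and N. Walenta, arXiv:2507.10361 (2025).
\bibitem{Ott08} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{Montbrio15} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5},
021028 (2015).
\bibitem{Diekmann20} O. Diekmann, M. Gyllenberg, and J. A. J. Metz, J. Math. Biol.
\textbf{80}, 205 (2020).
\bibitem{Fliess83} M. Fliess, Invent. Math. \textbf{71}, 521 (1983).
\bibitem{Gurney83} W. S. C. Gurney, R. M. Nisbet, and J. H. Lawton, J. Anim. Ecol.
\textbf{52}, 479 (1983).
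\bibitem{MacDonald78} N. MacDonald, \emph{Time Lags in Biological Models} (Springer,
1978).
\bibitem{Canizo19} J. A. Ca\~nizo and H. Yolda\c{s}, Nonlinearity \textbf{32}, 464
(2019).
\bibitem{Warga72} J. Warga, \emph{Optimal Control of Differential and Functional
Equations} (Academic Press, 1972).
\bibitem{Kurzweil87} J. Kurzweil and J. Jarn\'{\i}k, Z. Angew. Math. Phys. \textbf{38},
241 (1987).
\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I} (Springer, 1983).
\bibitem{Boyd85} S. Boyd and L. O. Chua, IEEE Trans. Circuits Syst. \textbf{32}, 1150
(1985).
\bibitem{Muller07} E. Muller, L. Buesing, J. Schemmel, and K. Meier, Neural Comput.
\textbf{19}, 2958 (2007).
\end{thebibliography}

\end{document}
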